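# The Exact Size of the Rescaled Bootstrap Test of Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang (2019) tests concavity of a distribution function by comparing the distance between the empirical distribution function and its least concave majorant with a rescaled bootstrap quantile. The test has two tuning parameters, a step size $t_n$ and a floor $\kappa_n$ for the critical value, whose rates are restricted separately. This paper shows that its size is determined by their interaction. For the supremum distance, if $\log(1/\kappa_n)/(nt_n^2)\to\lambda^2$, then the largest rejection probability over all nonincreasing densities converges to $1-(1-\alpha)^{1/\psi(\lambda)}$. Here $\psi$ is an explicit Laplace transform of the concave majorant of a Brownian bridge. Admissible tuning thus produces every asymptotic size between $\alpha$ and one. Any excess over $\alpha$ also occurs, along a subsequence, at a fixed strictly concave distribution function. For $L^p$ distances, the relevant quantity is $\sqrt n\,t_n\kappa_n$. Deleting one term from the bootstrap statistic gives asymptotic size $\alpha$ for all of these distances and all admissible tuning.

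**Keywords:** Asymptotic size, Kiefer-Wolfowitz theorem, least concave majorant, rescaled bootstrap.

## 1. Introduction

Let $\mathbb F_n$ be the empirical distribution function of $n$ independent draws from a distribution function $F$ on $\mathbf R_+$. The null hypothesis is that $F$ lies in the class $\mathbf F$ of distribution functions with a nonincreasing density. Write $\mathcal M\xi$ for the least concave majorant of $\xi$ on $\mathbf R_+$, and $\mathcal D\xi\equiv\mathcal M\xi-\xi$. Fang (2019) calibrates $T_n\equiv\sqrt n\|\mathcal D\mathbb F_n\|_p$ by the rescaled bootstrap of Dümbgen (1993):

$$T_n^*\equiv\big\|\mathcal D(\mathbb F_n/t_n+\mathbb G_n^*)-\mathcal D(\mathbb F_n/t_n)\big\|_p,\qquad \mathbb G_n^*\equiv\sqrt n(\mathbb F_n^*-\mathbb F_n),\tag{1.1}$$

where $\mathbb F_n^*$ is computed from a bootstrap sample. Let $\hat c^*$ be the conditional $(1-\alpha)$-quantile of $T_n^*$, where $\alpha\in(0,1)$. Since $T_n$ degenerates under strict concavity, Fang adds a floor $\kappa_n$, motivated by the theorem of Kiefer and Wolfowitz (1976) and called the KW-selection. The rejection probability is

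$$\pi_n(F)\equiv P_F\big(T_n>\max\{\kappa_n,\hat c^*\}\big).$$

His Theorem 3.1 and its proof give the following guarantee.

**Theorem 1.1 (Fang, 2019).** *Let Assumption 2.1 below hold, and fix $F\in\mathbf F$ with density $f$. Then $\limsup_n\pi_n(F)\le\alpha$ in each of two cases:*

1. *$F$ is not strictly concave, and the limiting distribution function of $T_n$ is continuous and strictly increasing at its $(1-\alpha)$-quantile.*
2. *$F$ is strictly concave and twice continuously differentiable, with $\inf(-f'/f^2)>0$ and $\int|f'|^{1/2}<\infty$.*

Fang also proves size control along differentiable paths, and leaves the choice of $t_n$ and $\kappa_n$ for later study. The two parameters were introduced for unrelated reasons, and no condition links them. We ask how the size over the whole null, $\sup_{F\in\mathbf F}\pi_n(F)$, depends on the pair.

Our first group of results answers this question. For $p=\infty$, the case that Fang implements, we compute the limit of the size in closed form. It equals $\alpha$ if and only if $nt_n^2/\log(1/\kappa_n)\to\infty$. The same condition is necessary and sufficient for pointwise level control at every $F\in\mathbf F$. For $p<\infty$, a stronger link between the parameters is needed. Our second result is a change to (1.1) that removes the need for any link. None of the size guarantees requires smoothness, curvature or bounded support.

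Kulikov and Lopuhaä (2008) and Beare (2021) show that the uniform distribution is least favorable for statistics like $T_n$. This settles the size of tests with a fixed critical value, but not of bootstrap tests. Benjrada, Durot and Lando (2026) point out that existing bootstrap theory, including Theorem 1.1, leaves some strictly concave distributions uncovered. General results on uniform validity are discussed in Section 3.2.

As to notation, $\|\cdot\|_\infty$ is the supremum norm. For $p<\infty$, $\|\xi\|_p^p\equiv\int|\xi|^pg$, where $g>0$ is a fixed weight, normalized so that $\int g=1$. The analogs of $\mathcal M$ and $\mathcal D$ on $[0,1]$ are $\mathcal M_1$ and $\mathcal D_1$. The standard normal distribution function is $\Phi$, and $\bar\Phi\equiv1-\Phi$. Bootstrap probability is $P^*$. The distance between two members of $\mathbf F$ is the unweighted $L^1$ distance between their densities.

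Section 2 states the size theorems, and Section 3 presents the modified test. Section 4 compares the size formula with published simulations. Section 5 concludes, and Appendix A contains the proofs.

## 2. The Size Theorems

We impose only the rate conditions of Fang (2019).

**Assumption 2.1.** The positive sequences $t_n$ and $\kappa_n$ satisfy (i) $t_n\to0$ and $\sqrt n\,t_n\to\infty$, and (ii) $\kappa_n\to0$ and $n^{-1/6}(\log n)^{2/3}/\kappa_n\to0$.

Define

$$\epsilon_n\equiv\frac1{\sqrt n\,t_n},\qquad\lambda_n\equiv\epsilon_n\sqrt{\log(1/\kappa_n)}.$$

Let $H\equiv\mathcal M_1B(1/2)$ for a standard Brownian bridge $B$. The representation $B(t)=(1-t)W(t/(1-t))$ shows that $2H$ is the value at time one of the concave majorant of a Brownian motion $W$. Its density is $4x\bar\Phi(x)$ for $x>0$ (Carolan and Dykstra, 2001; Ouaki and Pitman, 2022, Proposition 1.2). Set

$$\psi(\lambda)\equiv Ee^{-4\lambda H}=\int_0^\infty4x\bar\Phi(x)e^{-2\lambda x}\,dx,\qquad A(\lambda)\equiv1-(1-\alpha)^{1/\psi(\lambda)},$$

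with $\psi(\infty)=0$ and $A(\infty)=1$. The function $A$ increases continuously and strictly from $\alpha$ to one.

**Theorem 2.1.** *If Assumption 2.1 holds, $p=\infty$ and $\lambda_n\to\lambda\in[0,\infty]$, then*

$$\lim_{n\to\infty}\ \sup_{F\in\mathbf F}\pi_n(F)=A(\lambda).$$

For example, take $\alpha=0.05$ and $\kappa_n=n^{-1/7}$. The limit is $0.05$ for $t_n=n^{-1/3}$, about $0.099$ for $t_n=\sqrt{(\log n)/n}$, and $1$ for $t_n=n^{-1/2}\log\log n$. All three choices satisfy Assumption 2.1.

To see where the formula comes from, consider a step density with $K$ steps of equal mass. Then $\sqrt K\,T_n$ is nearly the maximum of $K$ independent variables with tails of logarithmic order $-2y^2$. On each step, the subtraction in (1.1) lowers a large bootstrap value by about $\epsilon_nH$. This multiplies the tail probability at $y$ by $Ee^{-4\epsilon_nyH}$. The floor is inactive up to $K\approx\kappa_n^{-2}$, where the maximum is near $y=\sqrt{\log(1/\kappa_n)}$. Most of the proof consists in showing that no other concave distribution does worse.

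The step densities change with $n$, but the distortion also occurs at fixed distributions.

**Theorem 2.2.** *Let Assumption 2.1 hold and $p=\infty$. If $\lambda_n\to\lambda\in(0,\infty]$, then $\mathbf F$ has a dense $G_\delta$ subset whose members are strictly concave and satisfy $\limsup_n\pi_n(F)=A(\lambda)$. Moreover, the following are equivalent:*

1. *$\limsup_n\sup_{F\in\mathbf F}\pi_n(F)\le\alpha$;*
2. *$\limsup_n\pi_n(F)\le\alpha$ for every $F\in\mathbf F$;*
3. *$\lambda_n\to0$.*

Thus the regularity conditions of Theorem 1.1 can be dropped exactly when $\lambda_n\to0$. The lower bounds in the proofs also hold for $t_n=n^{-1/2}$, which is the standard bootstrap. Its rejection probability therefore has upper limit one at a generic strictly concave $F$.

For $p<\infty$, the contributions of the steps are averaged. A relative bias of order $\epsilon_n$ then competes with relative fluctuations of order $K^{-1/2}\approx\kappa_n$.

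**Theorem 2.3.** *Let Assumption 2.1 hold and $p\in[1,\infty)$.*

1. *If $\sqrt n\,t_n\kappa_n\to\infty$, then $\sup_{F\in\mathbf F}\pi_n(F)\to\alpha$.*
2. *If $\sqrt n\,t_n\kappa_n\to0$, $\kappa_n\ge n^{-1/11}$, and $g$ is bounded away from zero and infinity on $[0,1]$, then $\sup_{F\in\mathbf F}\pi_n(F)\to1$.*

In particular, every admissible pair with $t_n\ge n^{-1/3}$ gives a uniformly valid test for every $p$. This covers all the pairs in Fang's simulations.

## 3. Testing Concavity Uniformly

### 3.1. The Critical Values

The distortion is caused by the subtracted term in (1.1), so we delete it:

$$\tilde T_n^*\equiv\big\|\mathcal D(\mathbb F_n/t_n+\mathbb G_n^*)\big\|_p .$$

Let $\tilde c^*$ be its conditional $(1-\alpha)$-quantile, and let $\tilde\pi_n(F)\equiv P_F(T_n>\max\{\kappa_n,\tilde c^*\})$.

**Theorem 3.1.** *If Assumption 2.1 holds, then $\sup_{F\in\mathbf F}\tilde\pi_n(F)\to\alpha$ for every $p\in[1,\infty]$.*

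Little power is lost. For every sample, the triangle inequality gives

$$\tilde c^*\le\hat c^*+\epsilon_nT_n.\tag{3.1}$$

Hence the modified test rejects whenever $(1-\epsilon_n)T_n$ exceeds the original critical value.

### 3.2. Comparisons with Existing Results

The functional $\|\mathcal D(\cdot)\|_p$ is convex and Lipschitz. Fang and Santos (2019) derive local size control from convexity. Hong and Li (2018) derive uniform size control of the rescaled bootstrap for convex Lipschitz functionals, under a uniform continuity condition on the limit laws. Theorems 2.1 and 2.3 show that convexity together with a vanishing floor does not suffice.

Uncentered statistics like $\tilde T_n^*$ appear in Fang and Seo (2021) and Fang (2021), whose tests use a shape-restricted estimator in the drift. Their size theorems assume a lower bound on the gap between two quantiles of a Gaussian functional, and tie the tuning parameter to it. The contribution of Theorem 3.1 is that it covers all of $\mathbf F$ under Assumption 2.1 alone. Its proof uses the maximal correlation inequality for Gaussian measures in place of a bound on the error in the estimated drift.

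## 4. Numerical Illustration

For $\alpha=0.05$, the values of $A(\lambda)$ at $\lambda=1/2,\,1,\,2$ are $0.119$, $0.220$ and $0.473$. The table compares $A(\lambda_n)$ with rejection rates reported by Fang (2019, Table 2 and Appendix C) for $n=1000$ and $\kappa_n=n^{-1/7}$. We ran no new simulations.

| $t_n$ | $n^{-1/3}$ | $n^{-1/4}$ | $n^{-1/5}$ | $n^{-1/6}$ | $n^{-1/7}$ |
|---|---|---|---|---|---|
| $\lambda_n$ | 0.314 | 0.177 | 0.125 | 0.099 | 0.084 |
| $A(\lambda_n)$ | 0.089 | 0.070 | 0.064 | 0.061 | 0.059 |
| Uniform density | 0.096 | 0.074 | 0.068 | 0.063 | 0.061 |
| Density with two flat pieces | 0.096 | 0.071 | 0.063 | 0.055 | 0.046 |

The formula tracks the observed over-rejection. The agreement is only suggestive, since $\log(1/\kappa_n)\approx1$ here and these designs have few flat pieces.

## 5. Conclusion

The step size of the rescaled bootstrap and the floor of the KW-selection have to be chosen together. For the supremum distance, the asymptotic size is an explicit function of one combination of the two. For $p<\infty$ our answer is less complete. We do not determine the size when $\sqrt n\,t_n\kappa_n$ has a finite positive limit, or when it tends to zero with $\kappa_n<n^{-1/11}$. The test of Section 3 is valid in those cases too.

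## Appendix A: Proofs of Main Results

Write $\epsilon\equiv\epsilon_n$, $\kappa\equiv\kappa_n$, $L\equiv\log(1/\kappa)$ and $\Delta\equiv n^{-1/2}\log^3n$. Constants $C$ do not depend on $n$ or $F$, and "whp" means with probability tending to one. Lemmas A.1–A.5 are proved at the end of the appendix.

We use two standard facts. First, Borell's inequality states that a centered Gaussian process with variances at most $\sigma^2$ and finite supremum $S$ satisfies $P(S>ES+y)\le e^{-y^2/(2\sigma^2)}$ for $y>0$. Second, by the theorems of Lévy and Fernique, a Brownian motion on $[0,1]$ satisfies $|W(u)-W(w)|\le\Xi\,\omega(|u-w|)$ with $E\Xi<\infty$. Here $\omega(t)\equiv\sqrt{t\log(e/t)}$ is increasing and concave.

**Chords.** A chord $\ell$ with center $x$ is a triple $a<x<b$. It acts by $\ell(\xi)\equiv\nu\xi(a)+(1-\nu)\xi(b)-\xi(x)$, where $\nu\equiv(b-x)/(b-a)$. For bounded $\xi$, $x>0$ and any real $\mu$,

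$$\mathcal D\xi(x)=\sup_{\ell\text{ with center }x}\ell(\xi)^+\le\sup_{y\ge0}\{\xi(y)-\xi(x)-\mu(y-x)\}.\tag{A.1}$$

So $\mathcal D$ is pointwise sublinear, is 2-Lipschitz for $\|\cdot\|_\infty$, and does not increase when a concave function is added.

**Gaussian approximation.** Lemma A.1 provides independent Brownian motions $W,W^*$, which we extend to $\mathbf R$ when convenient, and a random scalar $\tau$. Put

$$Z\equiv W\circ F,\quad Z^*\equiv W^*\circ F,\quad Y\equiv\sqrt nF+Z,\quad Y^*\equiv\tau F+\epsilon Z+Z^*,\quad T\equiv\|\mathcal DY\|_p.$$

Then whp $1/2\le t_n\tau\le2$ and, for all $F\in\mathbf F$,

$$|T_n-T|\le\Delta,\qquad\big|T_n^*-\|\mathcal DY^*-\epsilon\mathcal DY\|_p\big|\le\Delta,\qquad\big|\tilde T_n^*-\|\mathcal DY^*\|_p\big|\le\Delta.\tag{A.2}$$

From now on $P^*$ conditions on $W$ as well as the data. Under $P^*$, the bootstrap sample has its usual law and $W^*$ is a Brownian motion. Events that hold whp have $P^*$-probability $1-o_p(1)$.

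**Regular distributions.** Call $F$ regular if its density is a continuous decreasing bijection of $(0,\infty)$. Such $F$ are dense in $\mathbf F$, and $\pi_n,\tilde\pi_n$ are continuous on $\mathbf F$. Upper bounds therefore need only be proved for regular $F$.

For regular $F$, let $q\equiv(F^{-1})'$. For an interval $I=[w,w']$, define

$$V(I)\equiv\sqrt{n|I|}\,\log\{q(w')/q(w)\}$$

if $I\subset(0,1)$, and $V(I)\equiv\infty$ otherwise. Then $V$ increases under inclusion.

For a chord, put $u\equiv F(x)$, $r\equiv u-F(a)$, $s\equiv F(b)-u$ and $v\equiv\nu r$. Let $\theta\le1$ be the average of $q$ over $[u-r,u]$ divided by its average over $[u,u+s]$. Then $(1-\nu)s=\theta v$, and

$$\beta\equiv-\ell(\sqrt nF)=\sqrt n\,v(1-\theta),\qquad\sigma^2\equiv\operatorname{Var}\ell(Z)=\nu^2r+(1-\nu)^2s\in[\theta v,v],\qquad\frac1v=\frac1r+\frac\theta s.\tag{A.3}$$

The midpoint chord of $I\subset(0,1)$, for which $[u-r,u+s]=I$ and $r=s$, satisfies

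$$\sigma\ge\sqrt{|I|}/2,\qquad\beta\le\sqrt{|I|}\,V(I)/2.\tag{A.4}$$

**Reduction for upper bounds.** Fix $\rho\in(0,1)$ and any sequence of regular $F=F_n$. Let $c=c_n$ be the $\rho$-quantile of $T$. It is bounded, since $T\le2\sup_{[0,1]}|W|$. In each upper bound we show that the rejection probability is at most $1-\rho+o(1)$ for suitable $\rho$. If $c<\kappa/2$, this follows at once from (A.2) and the floor. Passing to subsequences and using Lemma A.5(i), we may assume

$$\kappa/2\le c\le C,\qquad P(T\le c)=\rho.\tag{A.5}$$

Constants may depend on $\rho$.

### Proof of Theorem 2.1

Steps 1 and 2 prove the lower bound, and Steps 3–7 the upper bound.

**Step 1: The uniform distribution.** Let $F$ be uniform on $[0,1]$, and allow any $p$. Apply (A.2) and Lemma A.2 with $K=1$. Then $T_n=\|\mathcal D_1B_1\|_p+o_p(1)$, while $T_n^*$ and $\tilde T_n^*$ both equal $\|\mathcal D_1B_1^*\|_p+o_p(1)$. The limit variable is almost surely positive, and it has no atoms by the argument for Lemma A.5(i). Hence $\pi_n(F)\to\alpha$ and $\tilde\pi_n(F)\to\alpha$. This gives the lower bound for $\lambda=0$.

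**Step 2: Step densities.** Let $\lambda>0$. Let $\mathbf F_0$ consist of the $F_0\in\mathbf F$ with compact support on which the density is continuously differentiable, with $f_0>0$ and $f_0'<0$. As in Kiefer and Wolfowitz (1976), let $F_0^{(K)}$ interpolate $F_0$ linearly between its $j/K$-quantiles. The function $-\log f_0\circ F_0^{-1}$ has derivative bounded below by a positive constant. So $F_0^{(K)}$ satisfies the hypothesis of Lemma A.2 with $b_0$ independent of $K$. We prove that

$$\liminf_n\pi_n(F_0^{(K)})\ge A(\lambda),\qquad K\equiv\big\lfloor\min\{\kappa^{-2},\,n^{1/3}\log^{-3}n\}\big\rfloor.\tag{A.6}$$

Here $\log K\sim2L$ and $t_n\le C\sqrt{(\log n)/n}$, so the error in Lemma A.2 is $O_p(\log^{-3}n)$. Thus whp $\sqrt KT_n$ and $\sqrt KT_n^*$ lie within $1/\log n$ of $\max_jS_j$ and $\max_jS_j^*$, respectively, where

$$S_j\equiv\|\mathcal D_1B_j\|_\infty,\qquad S_j^*\equiv\|\mathcal D_1(\epsilon B_j+B_j^*)-\epsilon\mathcal D_1B_j\|_\infty.$$

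The variable $S_1$ is the supremum of $\ell(B_1)$ over $0\le a\le x\le b\le1$, with degenerate chords giving zero. The variance $(x-a)(b-x)/(b-a)$ attains its maximum $1/4$ only at $\ell_0\equiv(0,1/2,1)$. By Borell's inequality and the lower bound $S_1\ge\ell_0(B_1)$, the tail $\Psi(y)\equiv P(S_1>y)$ satisfies $\log\Psi(y)\sim-2y^2$.

By Ehrhard (1983), $\Phi^{-1}(1-\Psi(y))$ is concave. It is asymptotic to $2y$, so its slope tends to 2. Consequently, for each real $x$,

$$\Psi(y+x/y)/\Psi(y)\to e^{-4x}\quad\text{as }y\to\infty.\tag{A.7}$$

Fix $m>0$ and choose $y_n$ with $K\Psi(y_n)=m$. Then $y_n\sim\sqrt L$ and $\epsilon y_n\to\lambda$. By (A.7),

$$P(\sqrt KT_n>y_n+1/\log n)\to1-e^{-m}.\tag{A.8}$$

We turn to $S_1^*$ and drop the index. Sublinearity gives

$$-\min\{\epsilon\mathcal D_1B,\ \mathcal D_1(-B^*)\}\le\mathcal D_1(\epsilon B+B^*)-\epsilon\mathcal D_1B\le\mathcal D_1B^*.$$

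Hence $P^*(S^*>y_n)\le2\Psi(y_n)$. Also, the negative part of the middle term exceeds $y_n$ with probability at most $\Psi(y_n)^2$.

The supremum of the middle term is $\sup_\ell\{\ell(B^*)-\epsilon G_\ell\}$, where $G_\ell\equiv\mathcal D_1B(x)-\ell(B)\ge0$. Let $\mathcal N$ be a neighborhood of $\ell_0$, and let $G_{\mathcal N}\equiv\inf_{\ell\in\mathcal N}G_\ell$. By Borell's inequality, chords outside $\mathcal N$ contribute probability $o(\Psi(y_n))$. Therefore

$$P(S^*>y_n)\le E\Psi(y_n+\epsilon G_{\mathcal N})+o(\Psi(y_n)).$$

As $\mathcal N$ shrinks, $G_{\mathcal N}$ increases to $G_{\ell_0}=H>0$. By (A.7) and bounded convergence, $\limsup_nKP(S^*>y_n)\le m\psi(\lambda)$, including when $\lambda=\infty$.

The variables $P^*(S_j^*>y_n)$ are i.i.d. and bounded by $2m/K$. Their sum is thus at most $m\psi(\lambda)+o_p(1)$, and

$$P^*(\sqrt KT_n^*\le y_n+1/\log n)\ge e^{-m\psi(\lambda)}-o_p(1).$$

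If $e^{-m\psi(\lambda)}>1-\alpha$, then $\sqrt K\hat c^*\le y_n+1/\log n$ whp. Since $\sqrt K\kappa\le1$, (A.8) gives $\liminf_n\pi_n(F_0^{(K)})\ge1-e^{-m}$. Taking the supremum over such $m$ proves (A.6).

**Step 3: A packing bound.** The upper bound is trivial for $\lambda=\infty$. So let $\lambda<\infty$ and assume (A.5). We shall show that

$$P^*(T_n^*\le c+\Delta)\le\rho^{\psi(\lambda)}+o_p(1).\tag{A.9}$$

For $\rho<(1-\alpha)^{1/\psi(\lambda)}$, this yields $\hat c^*\ge c+\Delta$ whp. Rejection then forces $T>c$, which has probability $1-\rho$. Thus (A.9) will finish the proof.

Midpoint chords of intervals $I_j$ with disjoint interiors give independent variables $\ell(Y)$, all at most $T$. By (A.4) and (A.5),

$$\sum_j\bar\Phi\big(2c/\sqrt{|I_j|}+V(I_j)\big)\le\log(1/\rho).\tag{A.10}$$

Fix an integer $k_0>\log(1/\rho)/\bar\Phi(3)$. Splitting an interval into $k_0$ equal parts shows that

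$$V(I)>1\quad\text{whenever }|I|=k_0c^2.\tag{A.11}$$

**Step 4: Localization.** Let $v_0\equiv c^2L^{-6}$. Concavity of $\omega$ gives $|\ell(Z)|\le2\Xi\omega(v)$, and $\omega(v_0)\le CcL^{-5/2}$. So whp all chords satisfy $|\ell(Z)|\le cL^{-2}\max\{1,v/v_0\}$. Define

$$\mathcal C\equiv\{\ell:\ v>v_0,\ 1-\theta<L^4/(c\sqrt n)\}.$$

By (A.3), whp

$$\ell(Y)\le cL^{-2}\quad\text{for all }\ell\notin\mathcal C.\tag{A.12}$$

Uniformly on $\mathcal C$ we have $\theta\to1$, $\sigma^2\sim v$ and $nv\to\infty$.

For large $n$, chords in $\mathcal C$ have $r,s\le d\equiv c^2L^5$. Indeed, if $s>d$, then (A.11) shows that $\log q$ increases by at least $L^5/(Cc\sqrt n)$ over $[u,u+s/2]$. This gives $1/\theta\ge1+L^5/(2Cc\sqrt n)$, contrary to the definition of $\mathcal C$. The case $r>d$ is handled in the same way on $[u-r/2,u]$.

Cover $[0,1]$ by consecutive windows of length $2d$, and assign each chord in $\mathcal C$ to the window containing its $u$. There are at most $e^{2L}$ windows. Chords in nonadjacent windows involve disjoint increments of $W$. The modulus of continuity on an interval of length $4d$ bounds the expected supremum of $\ell(Z)/\sigma$ over one window by $C\sqrt{\log(d/v_0)}$. By Borell's inequality,

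$$P\Big(\sup_{\ell\text{ in a given window}}\ell(Z)/\sigma>C\sqrt{\log L}+y\Big)\le e^{-y^2/2}.\tag{A.13}$$

Put $z_\ell\equiv(c+\beta)/\sigma$, so that $\ell(Y)>c$ means $\ell(Z)/\sigma>z_\ell$. By (A.13) and a union bound, whp no chord in $\mathcal C$ with $z_\ell>2\sqrt L+L^{1/4}$ has $\ell(Y)>c$.

**Step 5: Removing chords that can be enlarged.** Let $M\equiv\log L$. Call $\ell\in\mathcal C$ *dominated* if $v\le c^2M^{-5}$ and some interval $I\ni u$ of length $4v(1+1/M)$ has $V(I)\le M$. We show that whp no dominated chord has $\ell(Z)>c$.

The intervals in this definition have lengths in $[4v_0,8c^2M^{-5}]$. Greedy selection by length gives finitely many disjoint ones, $I_j$ of length $h_j$, with the following property. Every such $I$ meets some $I_j$ with $|I|\le(1+1/(3M))h_j$. Each dominated chord is thereby attached to some $j$, with $u$ within $2h_j$ of $I_j$ and

$$\sigma^2\le v\le\frac{h_j}{4\{1+1/(2M)\}}.$$

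For chords attached to $j$,

$$\ell(Z)\le\frac{2v}{\sqrt{h_j}}+\sup_{u,w}\Big\{|W(w)-W(u)|-\frac{|w-u|}{\sqrt{h_j}}\Big\},$$

where $u$ ranges within $2h_j$ of $I_j$ and $w$ over $\mathbf R$. By scaling, the supremum of $\ell(Z)$ over these chords has mean at most $C\sqrt{h_j}$.

Put $\zeta_j\equiv2c/\sqrt{h_j}\ge M^{5/2}/2$. By Borell's inequality, that supremum exceeds $c$ with probability at most

$$\exp\Big\{-\tfrac12\big(1+\tfrac1{2M}\big)(\zeta_j-C)^2\Big\}=o(1)\,\bar\Phi(\zeta_j+M).$$

The $o(1)$ is uniform in $j$, because $\min_j\zeta_j/M^2\to\infty$. Summing over $j$ with (A.10) proves the claim.

By Step 4, Step 5 and separability, there is a finite nonrandom set $\mathcal G\subset\mathcal C$ of undominated chords with $z_\ell\le2\sqrt L+L^{1/4}$ such that

$$\rho\le P\big(\ell(Y)\le c\text{ for all }\ell\in\mathcal G\big)\le\rho+o(1).\tag{A.14}$$

**Step 6: The loss on one chord.** Let $D(x)\le\mathcal DY(x)$ be the supremum of $\ell(Y)^+$ over the chords in $\mathcal C$ with center $x$. By (A.2) and (A.12), whp every $\ell\in\mathcal G$ satisfies

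$$T_n^*\ge\ell(Z^*)-\beta/2-\epsilon\{D(x)-\ell(Z)\}-cL^{-2}-\Delta,$$

where we used $\tau\le\sqrt n/2$. For large $n$, $2\Delta\le cL^{-2}$. On this event, therefore, $T_n^*>c+\Delta$ as soon as

$$\frac{\ell(Z^*)}\sigma>z_\ell+y_\ell,\qquad y_\ell\equiv\frac{[\epsilon\{D(x)-\ell(Z)\}-\beta/2]^++2cL^{-2}}\sigma,\tag{A.15}$$

for some $\ell\in\mathcal G$. The variable $y_\ell$ depends only on the increments of $W$ within distance $d$ of $u$.

Set $R_\ell\equiv\exp\{-(z_\ell+1)y_\ell-y_\ell^2/2\}$. We claim that, uniformly in $\ell\in\mathcal G$,

$$ER_\ell\ge\psi(\lambda)-o(1),\qquad\text{and}\qquad ER_\ell\ge1-o(1)\ \text{ if }z_\ell\le L^{1/4}.\tag{A.16}$$

It suffices to take an arbitrary sequence $\ell=\ell_n\in\mathcal G$ and argue along subsequences. Since $c/\sigma\le z_\ell=O(\sqrt L)$, the term $2cL^{-2}/\sigma$ has a negligible effect on $R_\ell$.

Apply Lemma A.3 with $\eta=1$ and $\xi=W$. If $v>c^2M^{-5}$, take $h=k_0c^2$, as (A.11) permits. Otherwise take $h=8v$, which is permitted because $\ell$ is undominated. In both cases,

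$$\{D(x)-\ell(Z)\}/\sigma=O_p(M^{5/2}).$$

Recall that $\epsilon=O(L^{-1/2})$. If $z_\ell\le L^{1/4}$, it follows that $R_\ell\to1$ in probability. The same holds if $\beta/\sigma$ is bounded away from zero, since the positive part in (A.15) then vanishes whp.

It remains to treat $z_\ell>L^{1/4}$ with $\beta/\sigma\to0$. Here $v\le c^2M^{-5}$ for large $n$. Put $h\equiv4v$, $N\equiv\sqrt{nh}\to\infty$ and

$$\Gamma_n(t)\equiv N\log\{q(u+ht)/q(u)\},$$

with values $-\infty$ and $+\infty$ to the left and right of its domain. Pass to a subsequence on which $r/h\to r_0$ and $s/h\to s_0$ in $(0,\infty]$. By (A.3), $1/r_0+1/s_0=4$ and $N(1-\theta)\to0$.

For $0<t<s_0$ and large $n$, monotonicity of $q$ gives

$$(1-ht/s)\{q(u+ht)/q(u)-1\}\le1/\theta-1.$$

A similar bound holds on the left. Hence $\Gamma_n\to0$ on $(-r_0,s_0)$.

Because $\ell$ is undominated, $\Gamma_n(t'')-\Gamma_n(t')\to\infty$ whenever $t'\le0\le t''$ and $t''-t'>1$. Thus $r_0+s_0\le1$, which forces $r_0=s_0=1/2$. It also follows that $\Gamma_n(t)\to\pm\infty$ for $\pm t>1/2$. In the limit, the chord is the midpoint chord of an isolated flat step.

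Let $\tilde W(t)\equiv\{W(u+ht)-W(u)\}/\sqrt h$. For fixed $\mu$, (A.1) with slope $\sqrt n(1+\mu/N)/q(u)$ gives

$$\frac{D(x)}{\sqrt h}\le\sup_t\Big\{\tilde W(t)-\mu t-(1+\mu/N)\int_0^tN\big(e^{\Gamma_n/N}-1\big)\Big\}.$$

The integral is a nonnegative convex function of $t$ that vanishes at zero and diverges for each $|t|>1/2$. So the right side is at most $\sup_{|t|\le1/2}\{\tilde W(t)-\mu t\}+o_p(1)$. Now minimize over finite sets of $\mu$ that increase to a dense set. This shows that $D(x)/\sqrt h$ is at most the value at zero of the concave majorant of $\tilde W$ on $[-1/2,1/2]$, plus $o_p(1)$.

Furthermore, $\ell(Z)/\sqrt h=\{\tilde W(-1/2)+\tilde W(1/2)\}/2+o_p(1)$ and $\sigma\sim\sqrt h/2$. Hence

$$\{D(x)-\ell(Z)\}/\sigma\le2H_n+o_p(1),$$

where $H_n$ is distributed as $H$. Since $\epsilon(z_\ell+1)\le2\lambda+o(1)$, we obtain $R_\ell\ge e^{-4\lambda H_n}-o_p(1)$. This proves (A.16).

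**Step 7: Combining the windows.** Say that a set of windows has an exceedance if one of its chords in $\mathcal G$ has $\ell(Z^*)/\sigma>z_\ell$. Even windows are independent, and so are odd ones. By (A.14), their exceedance probabilities sum to at most $2\log(1/\rho)$.

Fix $k\ge2$. Delete every $k$th window, choosing the offset so that the deleted probabilities sum to at most $2\log(1/\rho)/k$. The remaining windows form independent blocks. Their exceedance probabilities $\varpi_j$ satisfy

$$\rho\le\prod_j(1-\varpi_j)\le\rho+\frac{2\log(1/\rho)}k+o(1).\tag{A.17}$$

Apply Lemma A.4 within each block. It gives nonrandom weights $m_\ell$ that sum to $\varpi_j$ over block $j$. Let $\hat\varpi_j$ be the sum of $m_\ell R_\ell$ over that block. By (A.15),

$$P^*(T_n^*\le c+\Delta)\le\prod_j(1-\hat\varpi_j)+o_p(1).$$

Split $\varpi_j=\varpi_j'+\varpi_j''$ according to whether $z_\ell\le L^{1/4}$ or $z_\ell>L^{1/4}$, and split $\hat\varpi_j$ likewise. We have $\sum_j\varpi_j\le\log(1/\rho)$, so (A.16) gives $\sum_j(\varpi_j'-\hat\varpi_j')=o_p(1)$.

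By (A.13), $\max_j\varpi_j''\to0$. The variables $\hat\varpi_j''\in[0,\varpi_j'']$ are independent, so the variance of their sum vanishes. By (A.16), $\sum_j\hat\varpi_j''\ge\psi(\lambda)\sum_j\varpi_j''-o_p(1)$. Since $1-\varpi_j\ge\rho$ and $\sum_j\varpi_j\varpi_j''\to0$,

$$\begin{aligned}\sum_j\log(1-\hat\varpi_j)&=\sum_j\log(1-\varpi_j')-\sum_j\hat\varpi_j''+o_p(1)\\&\le\psi(\lambda)\sum_j\{\log(1-\varpi_j')-\varpi_j''\}+o_p(1)\\&=\psi(\lambda)\sum_j\log(1-\varpi_j)+o_p(1).\end{aligned}$$

Insert (A.17) and let $k\to\infty$ to obtain (A.9). ∎

### Proof of Theorem 2.2

The space $\mathbf F$ is complete and $\mathbf F_0$ is dense in it. For $F_0\in\mathbf F_0$, we have $F_0^{(K)}\to F_0$ as $K\to\infty$. By (A.6), each of the open sets

$$\{F:\pi_n(F)>A(\lambda)-1/k\text{ for some }n\ge k\},\qquad k\ge1,$$

is dense. For rational $0\le a<b$, the set $\{F:2F((a+b)/2)>F(a)+F(b)\}$ is also open and dense. By Baire's theorem, the intersection of all these sets is a dense $G_\delta$. Its members are strictly concave and have $\limsup_n\pi_n(F)\ge A(\lambda)$. Theorem 2.1 gives equality.

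Statement 3 implies statement 1 by Theorem 2.1, and statement 1 implies statement 2. If statement 3 fails, apply the argument above along a subsequence on which $\lambda_n\to\lambda>0$. Then statement 2 fails. ∎

### Proof of Theorem 3.1

The lower bound is Step 1 above. For the upper bound, assume (A.5) with $\rho<1-\alpha$. Let $W'\equiv(\epsilon W+W^*)/\sqrt{1+\epsilon^2}$ and $T'\equiv\|\mathcal D(\sqrt nF+W'\circ F)\|_p$. Then $T'$ has the law of $T$. Since $\tau\le\sqrt n$ whp, homogeneity and (A.2) give $\tilde T_n^*\ge T'-\Delta$ whp.

The variable $P^*(T'\le c+2\Delta)$ has mean $\rho+o(1)$ by Lemma A.5(ii). By Mehler's formula, conditioning on $W$ shrinks the $k$th Wiener chaos component of a function of $W'$ by the factor $(\epsilon/\sqrt{1+\epsilon^2})^k$. The variance of that variable is therefore at most $\epsilon^2$. It follows that $P^*(\tilde T_n^*\le c+\Delta)\le\rho+o_p(1)$, and so

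$$\tilde c^*\ge c+\Delta\quad\text{whp}.\tag{A.18}$$

Rejection then forces $T>c$, which has probability $1-\rho$. Let $\rho\uparrow1-\alpha$. ∎

### Proof of Theorem 2.3

For part 1, the lower bound is again Step 1. Assume (A.5) with $\rho<1-\alpha$. By (3.1) and (A.18), whp rejection implies $(1+\epsilon)T_n>c$, and hence $T>c-\epsilon c-\Delta$. As $\epsilon=o(\kappa)$, we have $\epsilon c+\Delta=o(c^2)$. Lemma A.5(ii) bounds the rejection probability by $1-\rho+o(1)$. Let $\rho\uparrow1-\alpha$.

For part 2, we have $\epsilon/\kappa\to\infty$. Choose $K\le\epsilon^{-2}\log n$ with $K\epsilon^2\to\infty$ and $K\kappa^2\to0$. Take $F=F_0^{(K)}$, where $f_0(x)=3/2-x$ on $[0,1]$. Since eventually $\epsilon\ge n^{-1/11}$, the error in Lemma A.2 is $O_p(n^{-1/2}\epsilon^{-4}\log^{5/2}n)=o_p(\epsilon)$. Also $\sqrt K\Delta=o(\epsilon)$. Thus

$$\sqrt KT_n^*=\Big(\sum_{j=1}^K\int_0^1|\mathcal D_1(\epsilon B_j+B_j^*)-\epsilon\mathcal D_1B_j|^p\,g_j\Big)^{1/p}+o_p(\epsilon),$$

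where the nonrandom weights satisfy $1/(CK)\le g_j\le C/K$. The same holds for $\sqrt KT_n$ with integrand $(\mathcal D_1B_j)^pg_j$.

Both sums have variance $O(1/K)=o(\epsilon^2)$. Denote their means by $\mu_n^*$ and $\mu_n$. The latter is bounded away from zero and infinity.

For $t\in(0,1)$, we have $\mathcal D_1B(t)>0$ almost surely, by the zero-one argument in Lemma A.5. Moreover, $\mathcal D_1(\epsilon B+B^*)$ has the law of $\sqrt{1+\epsilon^2}\,\mathcal D_1B$. Dominated convergence gives, boundedly in $t$,

$$\frac{E(\mathcal D_1B(t))^p-E|\mathcal D_1(\epsilon B+B^*)(t)-\epsilon\mathcal D_1B(t)|^p}\epsilon\to p\,E(\mathcal D_1B(t))^{p-1}\,E\mathcal D_1B(t)>0.$$

Hence $\mu_n-\mu_n^*\ge\epsilon/C$ for large $n$. Now $\sqrt KT_n=\mu_n^{1/p}+o_p(\epsilon)$ and $\sqrt K\hat c^*=(\mu_n^*)^{1/p}+o_p(\epsilon)$, while $\sqrt K\kappa\to0$. The test therefore rejects whp. ∎

### Auxiliary Lemmas

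Strong approximations of the bootstrap empirical process are given by Csörgő, Horváth and Kokoszka (2000). We include a construction because we need the approximating process to be independent of the data.

**Lemma A.1.** *One can realize $X_i=F^{-1}(U_i)$, with $U_i$ independent and uniform, together with the bootstrap sample, Brownian motions $W,W^*$ and a scalar $\tau$, so that the following holds. Given $(U_1,\dots,U_n,W)$, the bootstrap sample has its usual law and $W^*$ is a Brownian motion. Whp, $1/2\le t_n\tau\le2$ and (A.2) holds for all $F\in\mathbf F$.*

*Proof.* By Komlós, Major and Tusnády (1975), a uniform empirical process can be coupled with a Brownian bridge with uniform error $O_p(n^{-1/2}\log n)$. Take two independent such couplings, with empirical distribution functions $\mathbb U_n,\mathbb V_n$ and bridges $B,B'$. Then $\mathbb F_n^*\equiv\mathbb V_n\circ\mathbb U_n\circ F$ has the bootstrap law. With $B''\equiv B'\circ\mathbb U_n$, we have $\mathbb G_n^*=B''\circ F+O_p(n^{-1/2}\log n)$.

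Consider the dyadic intervals $I=[a,b]$ with $|I|\ge n^{-1}\log^2n$. Let $x$ be the midpoint of $I$, and let $N^-,N^+$ be the $\mathbb U_n$-masses of its halves. By Bernstein's inequality, whp

$$|2N^\pm/|I|-1|\le C\sqrt{\log n/(n|I|)}\quad\text{for all these }I.$$

On this event, define $\zeta_I$ and then $B^*$ recursively, starting from $B^*(0)=B^*(1)=0$, by

$$B''(x)=\frac{N^+B''(a)+N^-B''(b)}{N^++N^-}+\sqrt{\frac{N^+N^-}{N^++N^-}}\,\zeta_I,\qquad B^*(x)=\frac{B^*(a)+B^*(b)}2+\frac{\sqrt{|I|}}2\zeta_I.$$

Given $(\mathbb U_n,B)$, the $\zeta_I$ are independent standard normal variables. Complete $B^*$ at finer scales with fresh normal variables, and use a fresh bridge off the event. By Lévy's construction, $B^*$ is a Brownian bridge independent of $(\mathbb U_n,B)$.

Whp, both $|B^*(b)-B^*(a)|$ and $\sqrt{|I|}\,|\zeta_I|$ are at most $C\sqrt{|I|\log n}$ for all these $I$. Comparing the two recursions, the maximal error $|B''-B^*|$ on the grid grows by at most $Cn^{-1/2}\log n$ per level. Within the finest cells, both processes oscillate by $O_p(n^{-1/2}\log^{3/2}n)$. Thus $\|B''-B^*\|_\infty=O_p(n^{-1/2}\log^2n)$.

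Put $W(u)\equiv B(u)+u\zeta$ and $W^*(u)\equiv B^*(u)+u\zeta^*$, with fresh standard normal $\zeta,\zeta^*$. Let $\tau\equiv1/t_n-\epsilon\zeta-\zeta^*$. Uniformly,

$$\mathbb F_n/t_n+\mathbb G_n^*=Y^*+o_p(\Delta),\qquad\sqrt n\,\mathbb F_n=(\sqrt n-\zeta)F+Z+o_p(\Delta).$$

For $0<a\le b$, sublinearity gives $0\le\mathcal D(aF+Z)-\mathcal D(bF+Z)\le2(1-a/b)\|Z\|_\infty$. Replacing $\sqrt n-\zeta$ by $\sqrt n$ therefore costs $O_p(n^{-1/2})$, and (A.2) follows. ∎

The next lemma is a quantitative form of the decomposition over affine pieces in Beare and Moon (2015) and Beare (2021, Proposition 1).

**Lemma A.2.** *Let $F$ have a density with $K$ steps of mass $1/K$, whose heights satisfy $f_{j+1}\le(1-b_0/K)f_j$ for a fixed $b_0\in(0,1]$. Suppose $t_nK\to0$. Let $B_j,B_j^*$ be the standard bridges formed from $W,W^*$ on $[(j-1)/K,j/K]$. For $x$ in step $j$ and $t\equiv KF(x)-j+1$,*

$$\sqrt K\,\mathcal DY(x)=\mathcal D_1B_j(t)+O_p(e_n),\qquad\sqrt K\,\mathcal DY^*(x)=\mathcal D_1(\epsilon B_j+B_j^*)(t)+O_p(e_n),$$

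*where $e_n\equiv t_nK^{3/2}\log(1/t_n)$. Outside the support, both left sides are $O_p(e_n)$. All errors are uniform in $x$.*

*Proof.* Let $(\chi,\xi)$ be $(\sqrt n,W)$ or $(\tau,\epsilon W+W^*)$, and put $\mu\equiv b_0/(4t_nK)$. The function $\tilde\xi(u)\equiv\inf_{w\in[0,1]}\{\xi(w)+\mu|w-u|\}$ is $\mu$-Lipschitz. The modulus of continuity gives $\|\xi-\tilde\xi\|_\infty=O_p(\mu^{-1}\log\mu)$.

On step $j$, the slopes of $\chi F+\tilde\xi\circ F$ lie in $[(\chi-\mu)f_j,(\chi+\mu)f_j]$. Whp $\mu\le\chi b_0/(2K)$. These ranges are then positive, and each lies below its predecessor. The concave majorant is therefore obtained step by step, and it is constant beyond the support. Since $\mathcal D_1$ ignores affine terms, replacing $\tilde\xi$ by $\xi$ and rescaling completes the proof. ∎

**Lemma A.3.** *Let $F$ be regular, $u=F(x)\in(0,1)$, $h\ge1/n$ and $V([u-h,u+h])\ge1$. For $\eta\in(0,1]$ and bounded $\xi$,*

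$$\mathcal D(\sqrt nF+\xi\circ F)(x)\le2\eta\sqrt h+\sup_{w\in[0,1]}\Big\{\xi(w)-\xi(u)-\frac{\eta|w-u|}{6\sqrt h}\Big\}.$$

*Proof.* Let $\gamma\equiv\eta/\sqrt{8nh}\le1$. Over $[u-h,u+h]\cap(0,1)$, $\log q$ increases by at least $2\gamma$. So there is $q_0$ with $|\log(q_0/q(u))|\le\gamma$ such that $q\ge e^\gamma q_0$ to the right of $u+h$ and $q\le e^{-\gamma}q_0$ to the left of $u-h$. Hence

$$\int_u^w(1-q/q_0)\le\gamma(3h-|w-u|/2)\quad\text{for all }w\in[0,1).$$

Apply (A.1) with $\mu=\sqrt n/q_0$. ∎

The proof of the following lemma is the conditioning argument behind the anti-concentration inequalities of Nazarov (2003) and Chernozhukov, Chetverikov and Kato (2015).

**Lemma A.4.** *Let $(\zeta_i)$ be a centered Gaussian vector with unit variances, and let $z_i\ge0$. Let $J$ be the first index maximizing $\zeta_i-z_i$, and put $m_i\equiv P(J=i,\ \zeta_i>z_i)$. For all $y_i\ge0$,*

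$$P(\zeta_i>z_i+y_i\text{ for some }i)\ge\sum_im_i\exp\{-(z_i+1)y_i-y_i^2/2\}.$$

*Proof.* Regress the other coordinates on $\zeta_i$, and condition on the residuals, which are independent of $\zeta_i$. All regression coefficients are at most one, so $1\{J=i\}$ is nondecreasing in $\zeta_i$. Hence

$$P(J=i,\ \zeta_i>z_i+y_i)\ge m_i\,\bar\Phi(z_i+y_i)/\bar\Phi(z_i).$$

The normal hazard rate at $t\ge0$ is at most $t+1$, which bounds the ratio from below. Sum over $i$. ∎

**Lemma A.5.** *(i) $T$ has no atom in $(0,\infty)$. (ii) For regular $F$ satisfying (A.5), we have $P(|T-c|\le\delta)\to0$ if $\delta=o(c^2/\log n)$. For $p<\infty$, it suffices that $\delta=o(c^2)$.*

*Proof.* Write $W=W^K+R\Theta$ on $[0,1]$. Here $R\Theta$ is the linear interpolant of $W$ on the grid $j/K$, and $R$ is the norm of its $K$ standardized increments. Then $R$, $\Theta$ and $W^K$ are independent. Since $R^2$ is chi-squared with $K$ degrees of freedom, the density of $\log R$ is at most $C\sqrt K$.

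Given $\Theta$ and $W^K$, the variable $T$ is a convex function of $R$. Its value at zero is $T^K\equiv\|\mathcal D(\sqrt nF+W^K\circ F)\|_p$. Suppose $T^K\le c/2$ and $\delta\le c/4$. By convexity, any two values of $R$ giving $|T-c|\le\delta$ have ratio at most $1+8\delta/c$. Thus, for any $c>0$ and $0\le\delta\le c/4$,

$$P(|T-c|\le\delta)\le C\sqrt K\,\delta/c+P(T^K>c/2).\tag{A.19}$$

We have $T^K\le2\|W^K\|_\infty=O_p(\sqrt{(\log K)/K})$. Taking $\delta=0$ and $K\to\infty$ proves (i). Taking $K=\lceil c^{-2}\log^2n\rceil$ proves the first assertion of (ii).

Let $p<\infty$. By (A.19), it remains to show that $T^K=o_p(c)$ whenever $Kc^2\to\infty$. Define $h(u)$ by $V([u-h(u),u+h(u)])=1$, and put $\bar h\equiv\|\sqrt{h\circ F}\|_p$.

We first bound $\bar h$. By (A.4), $\mathcal DY(x)\ge\sqrt{h(u)}\,\Upsilon_u$ for $u=F(x)$, where $\Upsilon_u$ has the law of

$$\Upsilon\equiv\sup_{0<t\le1}\big\{\min(W(t),W(-t))-\sqrt t\big\}.$$

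By scaling and Blumenthal's zero-one law, $\Upsilon>0$ almost surely. Choose $\eta_0>0$ with $2P(\Upsilon\le\eta_0)<\rho$. Consider the probability measure with density $(h\circ F)^{p/2}g/\bar h^p$. By Markov's inequality, it gives mass at least $1/2$ to $\{x:\Upsilon_{F(x)}>\eta_0\}$ with probability greater than $1-\rho$. On that event $T\ge\eta_0\bar h/2$. So (A.5) yields $\bar h\le Cc$.

Now apply Lemma A.3 with $\xi=W^K$, a fixed $\eta$, and $h=\max\{h(u),c^2\}$. After Brownian scaling, the supremum there is $\sqrt h$ times

$$\sup_t\{\tilde W^K(t)-\tilde W^K(0)-\eta|t|/6\}.$$

Here $\tilde W^K$ is the interpolation error of a Brownian motion on a grid of mesh at most $1/(Kc^2)\to0$. A union bound over the cells, using the Gaussian tail of the maximum of a bridge, shows that the $p$th moment of this supremum vanishes uniformly in $u$. Integrating in $x$ gives

$$\{E(T^K)^p\}^{1/p}\le(2\eta+o(1))(\bar h+c).$$

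Since $\eta$ is arbitrary, $T^K=o_p(c)$. ∎

## References

Beare, B. K. (2021). Least favorability of the uniform distribution for tests of the concavity of a distribution function. *Stat* 10; arXiv:2011.10965.

Beare, B. K. and Moon, J.-M. (2015). Nonparametric tests of density ratio ordering. *Econometric Theory* 31, 471–492.

Benjrada, M. E., Durot, C. and Lando, T. (2026). Inference for concave distribution functions under measurement error. arXiv:2601.04906.

Carolan, C. and Dykstra, R. (2001). Marginal densities of the least concave majorant of Brownian motion. *Ann. Statist.* 29, 1732–1750.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162, 47–70.

Csörgő, M., Horváth, L. and Kokoszka, P. (2000). Approximation for bootstrapped empirical processes. *Proc. Amer. Math. Soc.* 128, 2457–2464.

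Dümbgen, L. (1993). On nondifferentiable functions and the bootstrap. *Probab. Theory Related Fields* 95, 125–140.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 281–301.

Fang, Z. (2019). Refinements of the Kiefer-Wolfowitz theorem and a test of concavity. *Electron. J. Stat.* 13, 4596–4645.

Fang, Z. (2021). A unifying framework for testing shape restrictions. arXiv:2107.12494.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. *Rev. Econ. Stud.* 86, 377–412.

Fang, Z. and Seo, J. (2021). A projection framework for testing shape restrictions that form convex cones. *Econometrica* 89, 2439–2458.

Hong, H. and Li, J. (2018). The numerical delta method. *J. Econometrics* 206, 379–394.

Kiefer, J. and Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. Verw. Gebiete* 34, 73–85.

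Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32, 111–131.

Kulikov, V. N. and Lopuhaä, H. P. (2008). Distribution of global measures of deviation between the empirical distribution function and its concave majorant. *J. Theoret. Probab.* 21, 356–377.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbf R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* 1807, 169–187.

Ouaki, M. and Pitman, J. (2022). Markovian structure in the concave majorant of Brownian motion. *Electron. J. Probab.* 27; arXiv:2105.11042.
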